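# Short Proofs for Completely Uncoupled Dynamics with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning rule is *completely uncoupled* if a player's only inputs are the actions available to him, the actions he has taken, and the payoffs he has received. Babichenko proved that no such rule with finite memory leads to a pure Nash equilibrium in almost every game that has one. We derive a stronger statement from the pigeonhole principle: every profile of finite automata, on every action profile set, fails on a positive measure of games with strictly dominant actions.

We also give short proofs of his two companion results for games with separated payoffs, where pure equilibria remain out of reach but Nash ε-equilibria can be attained.

## 1 Introduction

A dynamic is *uncoupled*, in the sense of Hart and Mas-Colell [5], [6], when each player acts without knowing the payoff functions of the others. It is *completely uncoupled* when, moreover, he is not told his own payoff function, what the others play, or how many they are. Two well-known rules of this kind spend most of the time at or near equilibrium (see Talebi [10] for a survey):

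- Regret testing (Foster and Young [3], Germano and Lugosi [4]) plays approximate equilibria in two-player games and in generic games.
- Trial-and-error learning (Young [11]) plays pure equilibria with frequency $1-\varepsilon$ in generic games that have them.

The main theorem of Babichenko [2, Theorems 1 and 2] says that with finite memory, exact equilibria cannot be played with frequency 1 in almost every game. His proof, the only one we know of, compares games with $n-1$ and $n$ players. It finds an absorbing history in each small game and extracts a history shared by a positive measure of them. It then duplicates a player, embeds the small games in larger ones, and uses a Fubini lemma to show that the larger games have positive measure.

Our proof needs neither the shared history, nor the duplicated player, nor the Fubini lemma. Color each payoff by the set of memory transitions that it makes possible. There are finitely many colors, so one of them has positive measure. In all games with payoffs of that color the same action profiles recur, and yet any profile can be made the dominant one.

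We also reprove two results of [2] on games in which each player's payoffs are at least $\delta$ apart. Neither is needed for the main theorem.

| Here | In [2] | Method here |
|---|---|---|
| Theorem 1, Corollary 2 | Theorems 1, 2; Corollaries 3, 4 | One color for the whole game |
| Proposition 3 | Proposition 8 | One color for each action profile |
| Theorem 4 | Theorem 12 | A roll call that reveals the game |

Several ingredients come from earlier work. That a finite memory must confuse some payoffs is noted in [2, Section 4], as a reason to restrict the positive results; we use it to prove the negative one. That almost sure properties of a finite system depend only on which transitions are possible is a standard principle; see Hart, Sharir, and Pnueli [7]. Arguing from games that a player cannot tell apart goes back to [5], [6]. Liu and Halpern [8] give a related limitation of finite automata in bandit problems. Our proof of Proposition 3 keeps Babichenko's duplicated player. Our proof of Theorem 4 keeps his way of signaling by deviation from a fixed profile, and of restarting at an unfamiliar payoff.

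Section 2 fixes the model, Sections 3 and 4 state the results, and Section 5 proves them. Section 6 contains remarks.

## 2 The Model

### 2.1 The Game

Player $i\in\{1,\dots,n\}$ has a finite action set $A^i$ with at least two elements. Write $A=A^1\times\dots\times A^n$ and $A^{-1}=A^2\times\dots\times A^n$. A *game on $A$* is a profile $u$ of payoff functions $u^i:A\to[-M,M]$, where $M>0$ is fixed. "Measure" and "almost every" refer to Lebesgue measure on $[-M,M]^{n|A|}$.

A profile of mixed actions is a *Nash ε-equilibrium* if no player can gain more than $\varepsilon$ by deviating.

A game is *δ-separated* if $|u^i(a)-u^i(a')|\ge\delta$ for all $i$ and all $a\ne a'$. For fixed constants $P$ and $T$, let $\mathcal D_\delta$ be the class of δ-separated games with at most $P$ players, each having at most $T$ actions.

### 2.2 Strategy Mappings

The game is repeated in periods $t=1,2,\dots$. A *finite-memory strategy* of player $i$ is a finite automaton (cf. [1]). It consists of:

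- a finite set $S^i$ of memory states, with a possibly random initial state;
- a mixed action $\sigma^i(\cdot\mid s)$ for every state $s$;
- a distribution $\tau^i(\cdot\mid s,\alpha,x)$ of the next state, given the current state $s$, the action $\alpha$ that he played, and the payoff $x$ that he received.

Thus both actions and transitions may be random. The players randomize independently. We take $\tau^i$ to be Borel in $x$. (This is only a convenience. Without it, read "outer measure" for "measure" below.)

A *completely uncoupled mapping into finite-memory strategies* assigns such an automaton to every action set. Each player uses the automaton assigned to his own action set.

### 2.3 Types of Convergence

A strategy profile, or a mapping, *leads to* a given type of equilibrium in a game if, almost surely, the periods in which such an equilibrium is played have limit frequency 1. For mixed and approximate equilibria, "played" refers to the mixed actions used in that period.

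Suppose that the only Nash equilibrium of a game is a pure profile $b$. Then leading to Nash equilibrium, in either the pure or the mixed sense, requires that $b$ be realized with limit frequency 1 almost surely.

## 3 Impossibility Results for Nash Equilibria in Generic Games

**Theorem 1** *For every action profile set $A$ and every profile $f$ of finite-memory strategies on $A$, there is a set of games on $A$, of positive measure, in each of which the Nash equilibrium is unique and pure, and $f$ does not lead to it.*

Applying this to the profile that a mapping assigns to $A$, we get:

**Corollary 2** *Fix any $A$. No completely uncoupled mapping into finite-memory strategies leads to a pure Nash equilibrium in almost every game on $A$ that has one. Nor does any lead to a Nash equilibrium in almost every game on $A$.*

This contains Theorems 1 and 2 of [2], which assume $A^1=A^2$ and assert failure on at least one of $A$ and $A^{-1}$.

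The games in Theorem 1 may have payoffs that are very close together. For separated payoffs, convergence on a single known $A$ is possible [2, Theorem 10], so a second action profile set is really needed.

**Proposition 3** *Let $n\ge3$, $A^1=A^2$, and $0<\delta<2M/(|A|-1)$. No completely uncoupled mapping into finite-memory strategies leads, both on $A$ and on $A^{-1}$, to a pure Nash equilibrium in almost every δ-separated game that has one.*

The bound on $\delta$ says just that the δ-separated games on $A$ have positive measure. Taking three players with two actions each gives Proposition 8 of [2], under its implicit assumption that $\mathcal D_\delta$ contains a positive measure of games with more than two players.

## 4 Nash ε-equilibrium

The second main result of [2] is the following.

**Theorem 4** *Given $\varepsilon,\delta>0$, there is a completely uncoupled mapping into finite-memory strategies under which, in every game in $\mathcal D_\delta$, almost surely one fixed Nash ε-equilibrium is played in all but finitely many periods.*

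In the construction of [2] the players guess their number, draw random indices, identify the action sets and the payoffs, and search a grid of mixed actions. We avoid these stages by observing that the order in which action profiles first occur is a numbering that all the players share. Each player only has to announce what he has seen, in that order.

## 5 Proofs

We use one textbook fact. A finite Markov chain has a recurrent state that is reachable from its initial distribution. Once it hits such a state, it stays in the class of that state and almost surely returns to the state with positive limit frequency. Which states are reachable and recurrent depends only on which initial states and transitions have positive probability.

**Proof of Theorem 1.** A *position* of player $i$ is a pair $(s,\alpha)$, consisting of his memory state and the action that he draws there. After a payoff $x$, his position changes according to the matrix
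$$q^i_x\big((s,\alpha),(s',\alpha')\big)=\tau^i(s'\mid s,\alpha,x)\,\sigma^i(\alpha'\mid s').$$
Give two payoffs $x$ and $y$ the same *color* if, for every $i$, the matrices $q^i_x$ and $q^i_y$ have their zeros in the same places. There are finitely many colors, so some color class $E\subset[-M,M]$ has positive measure.

In a game $u$ the profile of positions is a finite Markov chain, whose initial distribution does not depend on $u$. From a state $z$ at which the action profile is $a$, it moves to $w$ with probability
$$\prod_i q^i_{u^i(a)}(z^i,w^i).\tag{1}$$
Hence all games with payoffs in $E$ have the same possible transitions, and so the same reachable recurrent states. Fix one of these states, and let $c$ be its action profile. In *every* game with payoffs in $E$, there is a positive probability that $c$ is played with positive limit frequency.

Choose an action profile $b\ne c$. Cut $E$ at a median into a lower part $L$ and an upper part $H$, and consider the games with
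$$u^i(a)\in H\ \text{ if } a^i=b^i,\qquad u^i(a)\in L\ \text{ if } a^i\ne b^i .$$
They form a product of sets of positive measure. In each of them $b^i$ is strictly dominant for every player $i$, so $b$ is the unique Nash equilibrium. Their payoffs lie in $E$ and $c\neq b$, so $f$ does not lead to $b$. ∎

**Proof of Proposition 3.** Fix a mapping. Players 1 and 2 then use the same automaton. Define positions and colors as above, and identify $A^{-1}$ with the diagonal $D=\{a\in A:a^1=a^2\}$.

Order $A$ so that $D$ comes first, in lexicographic order, and let $b$ be the last profile of $D$. Choose intervals $I_a\subset[-M,M]$, $a\in A$, of positive length, increasing in this order and at least $\delta$ apart. Inside each $I_a$ choose a set $E_a$ of positive measure and of a single color. Put
$$G=\{u\text{ on }A:\ u^i(a)\in E_a\text{ for all }i\text{ and }a\in A\},$$
$$G'=\{v\text{ on }A^{-1}:\ v^i(a)\in E_a\text{ for all }i\ge2\text{ and }a\in D\}.$$
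Both sets have positive measure and consist of δ-separated games. In $G'$ each player's last action is strictly dominant, so $b$ is the unique equilibrium. In $G$ the last profile of $A$ is a pure equilibrium, but $b$ is not, since player 1 gains by leaving $D$. It is therefore enough to show that success in one game $v\in G'$ forces failure in every game $u\in G$.

Take a path of positive probability into a recurrent class $C$ of the chain of $v$. Success in $v$ implies that $b$ is played at every state of $C$. For $i\ge 2$ let $C^i$ be the set of positions of player $i$ that occur in $C$, and put $C^1=C^2$. In $C^i$ player $i$ plays $b^i$. Moreover, a payoff in $E_b$ cannot take him out of $C^i$: otherwise, by the product form (1), the chain of $v$ could leave $C$.

Now play $u$. With positive probability, players $2,\dots,n$ follow the chosen path while player 1 passes through the same positions as player 2. Indeed, play then stays in $D$, where every payoff has the same color as its counterpart in $v$. At the end of the path each player $i$ is in $C^i$. So $b$ is played, all payoffs lie in $E_b$, and each player remains in his set. Thus $b$ is played forever, although it is not an equilibrium of $u$. ∎

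**Proof of Theorem 4.** Each player numbers his actions $1,2,\dots$ and rounds his payoffs down to multiples of $\eta=\min(\delta,\varepsilon/2)$. There are finitely many rounded payoffs. In a game in $\mathcal D_\delta$, distinct action profiles give each player distinct rounded payoffs.

A *record* is a sequence of at most $T^P$ pairs, each consisting of an action in $\{1,\dots,T\}$ and a rounded payoff. Fix an enumeration $\ell_1,\dots,\ell_K$ of all records.

Given a set of records of equal length, write them in this order as the columns of a table. The set *describes a game* if the rows of action entries run exactly once through a product $\{1,\dots,m_1\}\times\dots\times\{1,\dots,m_k\}$. The columns are then the players, and each row lists an action profile with its payoffs. For every such set, fix in advance a completely mixed Nash $\frac\varepsilon2$-equilibrium of the game described. One exists because every finite game has a mixed Nash equilibrium [9], which we may perturb slightly.

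*The strategy.* A player starts with an empty record and plays action 1 in the first period. The following rule has priority at the end of every period, including the first.

> **Restart.** If the rounded payoff does not occur in his record, he appends it together with the action just played, erases all marks, and begins Step 1.

**Step 1 (roll call).** For $j=1,\dots,K$ in turn, he plays action 2 if his record is $\ell_j$, and action 1 otherwise. He *marks* $\ell_j$ if the resulting rounded payoff differs from the first one in his record.

**Step 2 (play).** If the marked records describe a game in which his own record is a column, with his true number of actions, he plays that column's part of the chosen equilibrium in every period. Otherwise he plays uniformly at random in every period.

The memory consists of a record, a set of marks, and a bounded counter, so it is finite. In $\mathcal D_\delta$ a record never overflows, and outside $\mathcal D_\delta$ the strategy may be completed arbitrarily.

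*Convergence.* A rounded payoff is new to a player exactly when the action profile is new. So all the players restart together, and the $k$th entries of their records all refer to the $k$th distinct profile played. In Step 2 every player repeats a fixed completely mixed action. Hence, as long as some profile has not occurred, another restart follows almost surely. So almost surely all profiles eventually occur, and there is a last restart.

In the roll call that follows it, a player marks $\ell_j$ exactly when the profile played is not $(1,\dots,1)$, that is, exactly when somebody holds $\ell_j$. Different players hold different records, because their action numbers differ at some profile. So everyone marks the same $n$ records, and these describe the rounded game $\tilde u$, up to the order of the players. From then on the players use the chosen $\frac\varepsilon2$-equilibrium $x$ of $\tilde u$. For every deviation $y^i$,
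$$u^i(y^i,x^{-i})\le\tilde u^i(y^i,x^{-i})+\eta\le\tilde u^i(x)+\tfrac\varepsilon2+\eta\le u^i(x)+\varepsilon ,$$
so $x$ is a Nash ε-equilibrium of $u$. ∎

## 6 Discussion

1. Theorem 1 concerns arbitrary profiles of automata, so it holds even if every player knows his index and the whole of $A$. Theorems 9 and 10 of [2] obtain convergence outside a set of games of arbitrarily small measure. Theorem 1 shows that this set can never be made null.

2. One may strengthen an automaton by giving it finitely many registers, initially empty, into which it can copy exact payoffs. Its probabilities are then Borel functions of the register contents as well. Such a device is not a finite automaton, but Proposition 3 still holds for it, and hence so does the impossibility of reaching pure equilibria in almost every game.

   To see this, note that while play stays in $D$, a stored payoff can be represented by the profile at which it was received. Player $i$ then has a fixed finite set of positions, with one transition matrix for each $a\in D$, and these matrices depend on the game only through the vector $u^i|_D$. Color this vector by their zeros. Choose sets $F^i\subset\prod_{a\in D}I_a$, each of positive measure and of a single color, with $F^1=F^2$. Define $G'$ by $v^i\in F^i$, and define $G$ by $u^i|_D\in F^i$ and $u^i(a)\in I_a$ for $a\notin D$. At every profile of $D$, each player has the same possible moves in $u$ as his counterpart in $v$. This is all that the last two paragraphs of that proof use.

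3. The strategy in Theorem 4 is designed to be easy to verify. Its roll call is extremely long, and we make no claim that it is efficient or natural.

## References

[1] Babichenko, Y., 2010. Uncoupled automata and pure Nash equilibria. International Journal of Game Theory 39, 483–502.

[2] Babichenko, Y., 2010. Completely uncoupled dynamics and Nash equilibria. Discussion Paper 529, Center for the Study of Rationality, The Hebrew University of Jerusalem. Journal version: Games and Economic Behavior 76 (2012), 1–14. Statement numbers and comparisons above refer to the discussion paper.

[3] Foster, D.P., Young, H.P., 2006. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. Theoretical Economics 1, 341–367.

[4] Germano, F., Lugosi, G., 2007. Global Nash convergence of Foster and Young's regret testing. Games and Economic Behavior 60, 135–154.

[5] Hart, S., Mas-Colell, A., 2003. Uncoupled dynamics do not lead to Nash equilibrium. American Economic Review 93, 1830–1836.

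[6] Hart, S., Mas-Colell, A., 2006. Stochastic uncoupled dynamics and Nash equilibrium. Games and Economic Behavior 57, 286–303.

[7] Hart, S., Sharir, M., Pnueli, A., 1983. Termination of probabilistic concurrent programs. ACM Transactions on Programming Languages and Systems 5, 356–380.

[8] Liu, X., Halpern, J.Y., 2020. Bounded rationality in Las Vegas: probabilistic finite automata play multi-armed bandits. arXiv:2006.16950.

[9] Nash, J., 1951. Non-cooperative games. Annals of Mathematics 54, 286–295.

[10] Talebi, M.S., 2013. Uncoupled learning rules for seeking equilibria in repeated plays: an overview. arXiv:1310.5660.

[11] Young, H.P., 2009. Learning by trial and error. Games and Economic Behavior 65, 626–643.
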